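# Learning LWF Chain Graphs from Finite Samples: A Short Markov Blanket Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Frydenberg's theorem, two chain graphs (CGs) are Markov equivalent under the Lauritzen-Wermuth-Frydenberg (LWF) interpretation exactly when they have the same skeleton and the same complexes. Long complexes can take exponentially many samples to detect, and omitting them can leave a pattern that belongs to no CG. This paper proves a finite-sample version of Frydenberg's theorem. If two CGs on $n$ vertices have the same skeleton and the same complexes of length at most $\ell\ge C\log n$, then every well-conditioned Gaussian distribution of one is within $e^{-c\ell}$ of a distribution of the other. The rate is optimal up to the constant $c$. The same bound holds for weakly dependent discrete distributions on graphs of bounded degree. We also give a polynomial-time algorithm that builds a CG from the short complexes alone. It follows that well-conditioned Gaussian LWF CGs with bounded degree and random weights can be properly learned with polynomial time and sample size. In this model, $m\ge n^C$ samples determine the skeleton and the complexes up to length $\Theta(\log m)$, and nothing beyond what these imply.

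## 1 INTRODUCTION

Chain graphs combine the directed edges of Bayesian networks with the undirected edges of Markov networks. Under the LWF interpretation (Lauritzen and Wermuth, 1989; Frydenberg, 1990), the independence model of a CG is determined by its skeleton and its *complexes*, the induced subgraphs $a\to v_1-\cdots-v_r\leftarrow b$. Constraint-based learning algorithms therefore try to recover these two objects.

Javidian, Valtorta and Jamshidi (2020a) organized this task around Markov blankets. They showed that the blanket of a vertex consists of its adjacent vertices and its *complex-spouses*, the vertices at the other end of its complexes. They proved their algorithms correct under faithfulness in the large sample limit. They also asked whether faithfulness can be relaxed in an algorithm that is correct, scalable and data efficient.

Complex-spouses are the obstacle to a finite-sample theory. In a Bayesian network, spouses are at distance two. In a CG of degree three, their distance can be proportional to the number of vertices, and their dependence exponentially small. Yet such spouses cannot be ignored. The complexes that are visible in the data may be incompatible with acyclicity unless invisible ones are added (Example 1). A learner must then add complexes for which it has no evidence, and it is not clear that the result describes the data.

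In this paper we show that any such completion describes the data, and that one can be found efficiently. Our contributions are the following:

(1) We truncate the Markov blanket to complexes of length at most $\ell$ and show that all omitted interactions are exponentially small in $\ell$ (Section 4).

(2) We prove that CGs with the same skeleton and the same short complexes define exponentially close models, and that this rate is optimal (Section 4).

(3) We give a polynomial-time algorithm that returns a CG with the true skeleton and the true short complexes, together with a distribution on it that is close in total variation. It needs faithfulness only for edges and short complexes (Section 5).

(4) We prove that this assumption holds with a polynomial margin for Gaussian models with random weights, and we determine what $m$ samples reveal about such a model (Section 6).

## 2 RELATED WORK

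**Structure Learning for LWF Chain Graphs.** The algorithms of Studený (1997), Ma et al. (2008), Peña et al. (2014), Javidian et al. (2020a,b) and Kook and Mogensen (2026) are proved correct for exact independence information. Javidian et al. (2020b) leave conditions for high-dimensional consistency open. We know of no published guarantee for LWF CGs of unknown order that is polynomial in both time and sample size. Wang and Bhattacharyya (2021) study identifiability under the different AMP interpretation.

**Finite-Sample Guarantees for Other Graphical Models.** Kalisch and Bühlmann (2007) analyze the PC algorithm under strong faithfulness, an assumption that Uhler et al. (2013) show to be restrictive. For LWF CGs it fails outright when two spouses share only long complexes (Theorem 3). Abbeel et al. (2006) learn factor graphs of bounded degree without faithfulness. Their result does not cover sparse CGs, whose normalizing factors involve unboundedly many variables. Chen, Drton and Shojaie (2021) use Markov blankets truncated by path length in ancestral graphs.

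**Nearly Equivalent Models.** The closest precedent for our main theorem is Evans (2020, Example D.1). He shows that the models of a single complex and of its undirected counterpart agree near independence, to an order that grows with the length of the complex. Our result covers arbitrary pairs of graphs, which may differ in many complexes and in the order of their components. It also holds away from independence.

Several of our tools are borrowed. Decay of dependence is proved as in Demko et al. (1984) and Chen, Feng, Guo, Zhang and Zou (2024). Our arrow test is a conservative version (Ramsey et al., 2006; Javidian et al., 2020b) of the test of Ma et al. (2008). Building a graph by repeatedly removing its last vertices goes back to Dor and Tarsi (1992).

## 3 DEFINITIONS AND CONCEPTS

Let $G$ be a CG on a set $V$ of $n\ge2$ vertices, and write $G[A]$ for the subgraph induced by $A$. The set $ch(v)$ contains the children of $v$, and $bd(v)$ contains its parents and undirected neighbors. The *degree* of $G$ is the maximum degree of its skeleton.

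A complex $a\to v_1-\cdots-v_r\leftarrow b$ has *length* $r$ and *ends* $a,b$. Given $\ell\ge1$, we call it *short* if $r\le\ell$. Let $csp_\ell(T)$ be the set of opposite ends of the short complexes with end $T$. The *short Markov blanket* of $T$ is

$$\mathbf{Mb}_\ell(T)=bd(T)\cup ch(T)\cup csp_\ell(T).$$

Two CGs are *$\ell$-equivalent* if they have the same skeleton and the same short complexes. This relation passes to induced subgraphs. For $\ell\ge n$ it is Markov equivalence, and $\mathbf{Mb}_\ell$ is the blanket of Javidian et al. (2020a).

A nonempty set $U$ is *terminal* if all edges inside $U$ are undirected and all edges between $U$ and $V\setminus U$ point into $U$. The chain components can be ordered as $\tau_1,\dots,\tau_k$ so that $\tau_i$ is terminal in $G[A_i]$, where $A_i=\tau_1\cup\dots\cup\tau_i$. We use two observations about paths.

**(G1)** An induced path with at least two edges, whose end edges both point inward, contains a complex as a subpath. To see this, take the first backward arrow and the last forward arrow before it.

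**(G2)** Let $U$ be terminal, and let $a,b\notin U$ be nonadjacent. A shortest path from $a$ to $b$ with interior in $U$ is induced, and is therefore a complex.

**Distributions.** We work in two settings. In the *Gaussian setting*, $P$ is a centered nondegenerate Gaussian distribution with covariance $\Sigma$ and precision $\Omega$. In the *discrete setting*, $P$ is strictly positive on a finite product space. We write $P_A$ for a marginal, and $QK$ for the distribution $Q$ extended by a conditional distribution (kernel) $K$.

The *interaction* $J_P(a,b)$ is $|\Omega_{ab}|$ in the Gaussian setting. In the discrete setting it is the largest absolute *mixed difference*

$$\log P(x)-\log P(x^a)-\log P(x^b)+\log P(x^{ab}),$$

where superscripts indicate a change of value at $a$, at $b$, or at both. In either setting, $J(a,b\mid S):=J_{P_{S\cup\{a,b\}}}(a,b)$ vanishes exactly when $X_a$ and $X_b$ are independent given $X_S$.

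A set $U$ is *local* for $P$ in an undirected graph $H$ if $J_P(u,b)=0$ whenever $u\in U$ and $b\ne u$ is not adjacent to $u$. This depends only on the kernel of $X_U$ given the other variables, so we also call that kernel local. For positive densities, the block-recursive pairwise, local and global Markov properties are equivalent (Frydenberg, 1990; Lauritzen, 1996, Section 3.2.3). We use this in two forms.

**(M1)** If $U$ is terminal and $W=V\setminus U$, then $P$ is Markov to $G$ if and only if $U$ is local for $P$ in the skeleton and $P_W$ is Markov to $G[W]$.

**(M2)** If $P$ is Markov to $G$ and $v\in\tau_i$, then $X_v$ is independent of the rest of $A_i$ given $X_{bd(v)}$.

Let $a,b$ be nonadjacent. By (M2), they are independent given $bd(a)$ or given $bd(b)$. Moreover:

**(M3)** If $w\in bd(a)$, then $a$ and $b$ are independent given a set that contains $w$. Take $bd(a)$ if the component of $b$ is no later than that of $a$, and $bd(b)\cup\{w\}$ otherwise.

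For a Gaussian $P$ that is Markov to $G$, let $M$ be the matrix whose row $v\in\tau_i$ is row $v$ of the precision of $P_{A_i}$, padded with zeros. Let $\Lambda$ be the block-diagonal part of $M$ with respect to the components. Then

$$\Omega=M^\top\Lambda^{-1}M,\qquad \det M=\det\Lambda. \tag{1}$$

The free parameters are the diagonal of $M$ and one *weight* per edge. Every choice with $\Lambda\succ0$ gives a distribution that is Markov to $G$.

**Regularity.** Let $\kappa\ge2$ be an integer. A Gaussian $P$ is *$\kappa$-regular* if the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. In that case the eigenvalues of $\Lambda$ do too, and $\|M\|\le\kappa$ by (1).

A discrete $P$ is *$\kappa$-regular* if the following two conditions hold.

- Every single-variable conditional probability is at least $1/\kappa$.
- For any two assignments to a set of variables that differ at one vertex, the two conditional laws of the remaining variables can be coupled with at most $\kappa$ expected disagreements.

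The second condition is known as coupling independence. It follows, for example, from the Dobrushin-Shlosman condition (see Chen et al., 2024).

**Distance.** In the Gaussian setting, $D(P,Q)$ is the least $t$ with $e^{-t}\Sigma_P\preceq\Sigma_Q\preceq e^t\Sigma_P$. In the discrete setting, $D(P,Q)=\max_x|\log(P(x)/Q(x))|$. The following facts are elementary.

**(F1)** $D$ is a metric. It does not increase under marginalization, and $D(PK,QK)\le D(P,Q)$. Total variation satisfies $\mathrm{TV}\le\sqrt n\,D$, by Pinsker's inequality in the Gaussian setting.

**(F2)** Marginals of $\kappa$-regular distributions are $\kappa$-regular.

**(F3)** Let $P$ be $\kappa$-regular and $t=D(P,Q)\le1$. Then $|J_P-J_Q|\le2\kappa t$. If $t\le1/(4n)$, then $Q$ is $2\kappa$-regular. In the discrete setting this holds because each conditional law moves by at most $2t$ in total variation, so each coupling cost grows by at most $4nt$.

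Discrete graphs have degree at most $d$ throughout. Gaussian graphs need this bound only from Section 5 on. The positive constants $c,C$ may change from line to line. They depend only on $\kappa$ and, where a degree bound is assumed, on $d$.

## 4 SHORT MARKOV BLANKETS AND MARKOV EQUIVALENCE

We begin with two lemmas, proved in Appendix A. The first says that marginalizing a local set barely affects pairs that are far apart within it. The second says that a nearly local set can be made exactly local. In both, $H$ is an undirected graph on $V$ and $W=V\setminus U$.

**Lemma 1.** *Let $P$ be $\kappa$-regular, let $U$ be local for $P$ in $H$, and let $a,b\in W$ be distinct. Suppose $H$ has no path $a,u_1,\dots,u_r,b$ with $1\le r\le\ell$ and all $u_i\in U$. Then $|J_{P_W}(a,b)-J_P(a,b)|\le Ce^{-c\ell}$.*

**Lemma 2.** *Let $P$ be $\kappa$-regular. Suppose $J_P(u,b)\le\eta\le c/n^2$ whenever $u\in U$ and $b\neq u$ is not adjacent to $u$ in $H$. Then there is a local kernel $K$ for $U$ with $D(P,P_WK)\le Cn^2\eta$.*

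**Theorem 3.** *Let $P$ be $\kappa$-regular and Markov to $G$. If $Y\notin\mathbf{Mb}_\ell(T)\cup\{T\}$, then $J_P(T,Y)\le Cne^{-c\ell}$.*

**Proof.** Let $U$ be a terminal component. If $T$ or $Y$ lies in $U$, the interaction is zero by (M1). Otherwise, by (G2), no path from $T$ to $Y$ through $U$ has at most $\ell$ interior vertices. By Lemma 1, marginalizing $U$ changes the interaction by at most $Ce^{-c\ell}$. Repeat the argument in $G[V\setminus U]$. There are at most $n$ steps. ∎

**Example 1.** Let $G$ consist of the edges

$$a\to x\leftarrow b,\qquad x-p_1-\cdots-p_L-a',$$
$$a'\to x'\leftarrow b',\qquad x'-q_1-\cdots-q_L\leftarrow a.$$

Its only complexes of length at most $L$ are the two with centers $x$ and $x'$.

No CG with this skeleton has just these two complexes. The cycle $a,x,\dots,a',x',\dots,a$ contains a forward arrow, so it must contain a backward one. By (G1), this creates a complex inside the path $b,x,\dots,a'$ or the path $b',x',\dots,a$. A method that reports only the two visible complexes therefore returns the pattern of no CG.

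Now obtain $G'$ by replacing $p_L-a'$ with $p_L\leftarrow a'$, and $q_L\leftarrow a$ with $q_L-a$. Then $G'$ is $L$-equivalent to $G$. However, the order of the two large components is reversed, and $a'$ has entered the Markov blanket of $b$.

### 4.1 A Finite-Sample Version of Frydenberg's Theorem

Theorem 3 controls the marginals that respect the order of $G$. An $\ell$-equivalent graph can have a very different order, as Example 1 shows. Our main theorem says that this does not matter.

**Theorem 4.** *Let $G$ and $G'$ be $\ell$-equivalent, with $\ell\ge C\log n$. For every $\kappa$-regular $P$ that is Markov to $G$, there is a $2\kappa$-regular $P'$ that is Markov to $G'$ and satisfies*

$$D(P,P')\le e^{-c\ell},\qquad \mathrm{TV}(P,P')\le e^{-c\ell}.$$

**Proof.** We remove the components of $G'$ one at a time. After each removal we restore the exact Markov property for $G$, so that errors add and do not compound.

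Let $\eta=e^{-c\ell}$, where $c$ is the rate in Lemma 1 for $4\kappa$-regular distributions. We may assume that $Cn^8\eta\le1$ for a large constant $C$. This ensures every smallness condition below. Locality always refers to the common skeleton.

*Claim.* Let $Q$ be a $2\kappa$-regular distribution on $V'\subseteq V$ that is Markov to $G[V']$. Let $U$ be a terminal component of $G'[V']$, and put $W=V'\setminus U$. Then there are a distribution $Q'$ that is Markov to $G[W]$ and a local kernel $K$ for $U$ such that $D(Q,Q'K)\le Cn^6\eta$.

To prove the claim, let $\tau_i$ and $A_i$ refer to the components of $G[V']$.

**(1)** A vertex of $U$ has no child in $G'[V']$, so it is not an end of a short complex there. By $\ell$-equivalence, it is not an end of a short complex in any $G[A_i]$.

Apply Theorem 3 to $Q_{A_i}$. It gives $J_{Q_{A_i}}(u,b)\le Cn\eta$ for every $u\in U\cap A_i$ and every $b$ not adjacent to $u$. By Lemma 2, there is a distribution $R_i$ on $A_i$ such that

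- $U\cap A_i$ is local for $R_i$;
- $R_i$ and $Q$ have the same marginal on $A_i\cap W$;
- $D(Q_{A_i},R_i)\le Cn^3\eta$.

By (F3), $R_i$ is $4\kappa$-regular. For the last index $i$ we have $A_i=V'$. Let $K$ be the kernel of $U$ under this last $R_i$. Then $D(Q,Q_WK)\le Cn^3\eta$.

**(2)** Let $v\in\tau_i\cap W$, and let $b\in A_i\cap W$ be a different vertex that is not adjacent to $v$. By (M1), $J_{Q_{A_i}}(v,b)=0$. Hence $J_{R_i}(v,b)\le Cn^3\eta$ by (F3).

Suppose a path from $v$ to $b$ has at most $\ell$ interior vertices, all in $U\cap A_i$. By (G2) applied in $G'[V'\cap A_i]$, a shortest such path is a short complex of $G'$. It is then a complex of $G$, so $v$ has a child in $G[A_i]$. This is impossible because $\tau_i$ is terminal in $G[A_i]$.

Lemma 1 therefore applies to $R_i$, and gives

$$J_{Q_{A_i\cap W}}(v,b)\le Cn^3\eta.$$

**(3)** By (2) and Lemma 2, there is a local kernel $L_i$ for $\tau_i\cap W$ given $A_{i-1}\cap W$ such that

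$$D(Q_{A_i\cap W},\,Q_{A_{i-1}\cap W}L_i)\le Cn^5\eta.$$

Put $Q'=L_1L_2\cdots$, omitting empty blocks. Each nonempty $\tau_i\cap W$ is terminal in $G[A_i\cap W]$, so $Q'$ is Markov to $G[W]$ by (M1). By (F1), $D(Q_W,Q')\le Cn^6\eta$. Together with (1), this proves the claim.

Now put $P^0=P$ and $V_0=V$. For $j\ge1$, choose a terminal component $U_j$ of $G'[V_{j-1}]$ and put $V_j=V_{j-1}\setminus U_j$. Apply the claim to $P^{j-1}$ to obtain $P^j$ and $K_j$. By (F1),

$$D(P,\,P^jK_j\cdots K_1)\le jCn^6\eta\le 1/(4n).$$

Marginalizing to $V_j$ and using (F2) and (F3) shows that $P^j$ is $2\kappa$-regular. The induction can therefore continue.

It ends with $V_s=\varnothing$ for some $s\le n$. The distribution $P'=K_s\cdots K_1$ is Markov to $G'$ by (M1) and is $2\kappa$-regular by (F3). It satisfies $D(P,P')\le Cn^7\eta$ and $\mathrm{TV}(P,P')\le Cn^8\eta$. For $\ell\ge C\log n$ with $C$ large, both bounds are at most $e^{-c\ell/2}$. ∎

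To show that the rate is optimal, we compute the dependence carried by a single complex.

**Lemma 5.** *In the parametrization (1), give weight $-\omega$ to the edges of a complex $a\to v_1-\cdots-v_r\leftarrow b$, where $\omega>0$. Give weight zero to all other edges that meet it. Let $\Lambda_0$ be the block of $M$ on $v_1,\dots,v_r$. Then $J(a,b\mid S)=\omega^{r+1}/\det\Lambda_0$ for every $S\subseteq V\setminus\{a,b\}$ that contains $v_1$.*

**Proof.** The variables of the complex are independent of all the others, and $X_a$ is independent of $X_b$. Put $\Gamma=\Lambda_0^{-1}$. Given $x_a$ and $x_b$, the interior variables have mean $\omega\Gamma(e_1x_a+e_rx_b)$ and covariance $\Gamma$.

Let $Z=\{i:v_i\in S\}$. Reading off the coefficient of $x_ax_b$ in the log density gives

$$J(a,b\mid S)=\omega^2\,|\Gamma_{1Z}\Gamma_{ZZ}^{-1}\Gamma_{Zr}|=\omega^2|\Gamma_{1r}|,$$

because $1\in Z$. Since $\Lambda_0$ is tridiagonal, $\Gamma_{1r}=\omega^{r-1}/\det\Lambda_0$. ∎

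**Theorem 6.** *Let $G$ and $G'$ have the same skeleton. Let $r$ be the least length of a complex that belongs to only one of them, and suppose such a complex belongs to $G$. Then some $6$-regular Gaussian $P$ that is Markov to $G$ satisfies $D(P,P')\ge4^{-r}/48$ for every Gaussian $P'$ that is Markov to $G'$.*

**Proof.** Write the complex as $a\to v_1-\cdots-v_r\leftarrow b$. Its end edges cannot both point inward in $G'$. Otherwise (G1) would give a shorter complex of $G'$ that is not in $G$. By symmetry, assume $v_1\in bd(a)$ in $G'$. By (M3), $P'$ has $J(a,b\mid S)=0$ for some $S\ni v_1$.

Let $P$ have unit diagonal, weight $-1/4$ on the complex and weight zero elsewhere. Then $\|M-I\|$ and $\|\Lambda-I\|$ are at most $1/2$, so $P$ is $6$-regular by (1). By Lemma 5 and Hadamard's inequality, $P$ has $J(a,b\mid S)\ge4^{-(r+1)}$. Now apply (F1)–(F3) to the marginals on $S\cup\{a,b\}$. ∎

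**Remark 7.** Regularity cannot be dropped from Theorem 4. Let $G$ be a single complex of length $r\ge2$ with standard Gaussian ends and arrow weights $-1$. Let $\Lambda_0$ be the path Laplacian plus $e_1e_1^\top$. Then $\Gamma_{ij}=\min(i,j)$, so $X_{v_1}$ equals $X_a+X_b$ plus standard noise, for every $r$. The undirected path is $(r-1)$-equivalent to $G$, but it requires $a$ and $b$ to be independent given $v_1$. Its model thus stays at a distance bounded away from zero.

## 5 LEARNING LWF CGs VIA SHORT COMPLEXES

By Theorem 4, it suffices to find any CG that is $\ell$-equivalent to the true one. From now on $G$ has degree at most $d$.

For $0<\lambda\le1$, we call $P$ *$(\ell,\lambda)$-faithful* to $G$ if $J(a,b\mid S)\ge\lambda$ whenever $|S|\le d+1$ and one of the following holds:

- $a$ and $b$ are adjacent;
- there is a short complex $a\to v_1-\cdots-v_r\leftarrow b$ with $v_1\in S$.

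Nothing is required of long complexes or of any other active route. In particular, $P$ need not be faithful.

In Algorithm 1, a triple $(a,b\mid S)$ *passes* if the plug-in estimate of $J(a,b\mid S)$ is at least $\lambda/2$. Conditioning sets never contain $a$ or $b$.

> **Algorithm 1: ShortLWF**
>
> **Input:** $m$ independent samples and the numbers $d,\ell,\lambda$. **Output:** a CG $\hat G$.
>
> *Phase 1: Skeleton Recovery*
> 1. Join $a$ and $b$ in $H$ if $(a,b\mid S)$ passes for all $S$ with $|S|\le d$.
>
> *Phase 2: Arrow Marking*
>
> 2. Put an ordered adjacent pair $(a,w)$ in $\mathcal A$ if there is a vertex $b\ne a$, not adjacent to $a$, such that $(a,b\mid S)$ passes for all $S\ni w$ with $|S|\le d+1$.
>
> *Phase 3: Extension*
>
> 3. Set $W=V$. Repeat lines 4–7 until $W$ is empty.
> 4. Set $U=\{v\in W:\text{ no }w\in W\text{ has }(v,w)\in\mathcal A\}$.
> 5. While $H$ has an induced path $a,v_1,\dots,v_r,b$ with $1\le r\le\ell$, all $v_i\in U$, $a,b\in W\setminus U$ and $(a,v_1)\notin\mathcal A$, remove $v_1$ from $U$.
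> 6. If $U$ is empty, report failure.
> 7. Direct the edges between $W\setminus U$ and $U$ into $U$, and leave the edges inside $U$ undirected. Replace $W$ by $W\setminus U$.

**Phase 1: Skeleton Recovery.** This is the usual search for small separating sets.

**Phase 2: Arrow Marking.** Every marked pair is a true arrow, by the Markov property alone. The margin $\lambda$ is needed only to ensure that the arrows of short complexes are marked.

**Phase 3: Extension.** The graph is built from its last layer to its first. Line 5 shrinks the candidate layer until it creates no unsupported short complex. Long complexes may be created freely, which resolves the difficulty in Example 1.

**Theorem 8.** *Let $P$ be $\kappa$-regular, Markov to $G$ and $(\ell,\lambda)$-faithful to $G$. Let $\varepsilon,\delta\in(0,1)$.*

*(a) If $m\ge C\lambda^{-2}\log(n/\delta)$, then with probability at least $1-\delta$, Algorithm 1 returns a CG $\hat G$ that is $\ell$-equivalent to $G$. In particular, it recovers every $\mathbf{Mb}_\ell(T)$.*

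*(b) Suppose also that $\ell\ge C\log(n/\varepsilon)$ and $m\ge Cn^3\varepsilon^{-2}\log(n/\delta)$. With the same probability, one can compute in polynomial time the parameters of a distribution $\hat P$ that is Markov to $\hat G$ and satisfies $\mathrm{TV}(P,\hat P)\le\varepsilon$.*

*(c) Given $\hat G$, one can determine in polynomial time which of the three edge types each edge takes among the CGs that are $\ell$-equivalent to $\hat G$.*

The proof is in Appendix B.

**Computational Complexity Analysis of Algorithm 1.** For fixed $d$, Phases 1 and 2 perform $O(n^{d+2})$ tests, each on at most $d+3$ variables.

To carry out line 5 for a pair $(a,v_1)$, run breadth-first search from $v_1$ in $U$, with the other vertices adjacent to $a$ deleted. Stop at the first vertex adjacent to some $b\in W\setminus U$ that is neither $a$ nor adjacent to $a$. This finds a shortest path of the required form, if there is one.

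There are $O(n)$ pairs and at most $n^2$ removals. The total cost is therefore $O(mn^{d+2}+n^4)$ arithmetic operations.

## 6 EVALUATION ON RANDOM MODELS

Learning algorithms for CGs are usually evaluated on Gaussian models with random weights. We analyze this setting theoretically.

**Setting.** Fix any CG $G$ of degree at most $d$ and any positive diagonal for $M$. Neither is known to the learner. Draw the weights independently from densities bounded by $\phi\ge1$. In this section, constants may also depend on $\phi$.

This covers small uniform perturbations of any well-conditioned model. For another example, let the diagonal lie in $[1,2]$ and let the weights be uniform on $[-1/(2d),1/(2d)]$. Then $P$ is always $13$-regular.

**Theorem 9.** *For $\ell\ge1$ and $\delta\in(0,1)$, put $\lambda=e^{-C\ell}(\delta/n^{d+2})^{12}$. The probability that the weights define a $\kappa$-regular distribution that is not $(\ell,\lambda)$-faithful is at most $\delta$.*

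**Proof.** Fix an edge or a short complex, with vertex set $\Pi$ and ends $a,b$. Fix a set $S$ as in the definition of $(\ell,\lambda)$-faithfulness, and put $F=S\cup\{a,b\}$.

**(1) A polynomial.** The matrix

$$N=\begin{pmatrix}-\Lambda&M\\M^\top&0\end{pmatrix}$$

has determinant $\pm(\det M)^2$, and the lower right block of $N^{-1}$ is $\Sigma$. By Cramer's rule, $J(a,b\mid S)\det\Sigma_{FF}$ is the absolute value of a minor of $\Sigma$. By Jacobi's complementary minor identity, there is thus a minor $f$ of $N$ with

$$|f|=(\det M)^2\det(\Sigma_{FF})\,J(a,b\mid S). \tag{2}$$

Each weight occupies at most six entries of $N$, so $f$ has degree at most six in each weight.

**(2) A reference point.** Let $I$ be the set of edges that meet $\Pi$, so that $|I|\le d(\ell+2)$. Give the edges inside $\Pi$ the weight $-\omega$, where $\omega=1/(4\kappa)$, and give the other edges of $I$ the weight zero. Keep all remaining parameters. A superscript $0$ refers to this modified model.

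Suppose $P$ is $\kappa$-regular, and put $R=V\setminus\Pi$. The matrix $M^0$ is the direct sum of its block on $\Pi$ and $M_{RR}$. Hence $\Lambda^0\succeq I_n/(2\kappa)$ and $\|M^0\|\le2\kappa$. By (1), $\|\Omega^0\|\le8\kappa^3$. It follows that

$$\det\Sigma^0_{FF}\ge c\det\Sigma_{FF}.$$

Next, $\det\Lambda\le\kappa^{|\Pi|}\det\Lambda_{RR}$ by Fischer's inequality, while $\det\Lambda^0\ge(2\kappa)^{-|\Pi|}\det\Lambda_{RR}$. So $\det M^0\ge e^{-C\ell}\det M$.

Finally, $J^0(a,b\mid S)$ equals $\omega$ for an edge. For a complex of length $r$ it is at least $\omega^{r+1}\kappa^{-r}$, by Lemma 5. Therefore $f^0\ne0$, and (2) gives

$$J(a,b\mid S)\ge e^{-C\ell}\,|f/f^0|. \tag{3}$$

**(3) Anti-concentration.** We use fractional moments, in the manner of Aizenman and Molchanov (1993). For every nonzero polynomial $p$ of degree at most six and every $w_0\in[-\kappa,\kappa]$,

$$\int_{-\kappa}^{\kappa}|p(w)|^{-1/12}\,dw\le C|p(w_0)|^{-1/12}.$$

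Indeed, each root $z$ contributes a factor of at most $1+2\kappa/|w-\operatorname{Re}z|$ to $|p(w_0)/p(w)|$. The square root of this factor has a bounded integral, and Hölder's inequality gives the bound.

Condition on the weights outside $I$, and integrate the weights in $I$ one at a time. Whenever $f^0\ne0$, we obtain

$$\mathbb E\big[\mathbf 1\{|w_e|\le\kappa\text{ for all }e\in I\}\,|f^0/f|^{1/12}\big]\le(C\phi)^{|I|}\le e^{C\ell}.$$

Regularity implies that all weights lie in $[-\kappa,\kappa]$. By Markov's inequality, the probability that $P$ is $\kappa$-regular and $|f|<t|f^0|$ is at most $e^{C\ell}t^{1/12}$.

There are at most $ne^{C\ell}$ choices of the edge or complex, and at most $n^{d+1}$ choices of $S$. Take $t=(\delta e^{-C\ell}/n^{d+2})^{12}$ with $C$ large. A union bound and (3) finish the proof. ∎

### 6.1 Results and their Implications

Taking $\ell=\lceil C\log(n/\varepsilon)\rceil$ in Theorems 8 and 9 gives the following.

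**Corollary 10.** *Fix $d,\kappa,\phi$. There is an algorithm that uses $(n/(\varepsilon\delta))^{O(1)}$ samples and time and has the following guarantee. Except with probability $\delta$ over the weights and the samples, if $P$ is $\kappa$-regular, it returns a CG with the true skeleton and a Gaussian distribution that is Markov to this CG and within $\varepsilon$ of $P$ in total variation.*

The same results determine how much of the graph a sample reveals.

**Corollary 11.** *Let $m\ge n^C$.*

*(a) Except with probability $0.01$, if $P$ is $\kappa$-regular, then Algorithm 1 finds the $\lfloor c\log m\rfloor$-equivalence class of $G$ from $m$ samples.*

*(b) Let $P$ be any $\kappa$-regular Gaussian distribution that is Markov to $G$. Let $G'$ be any CG that is $\lceil C\log m\rceil$-equivalent to $G$. Then there is a $2\kappa$-regular $P'$, faithful to $G'$, such that the laws of $m$ samples from $P$ and from $P'$ are within $0.01$ in total variation.*

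**Proof.** For (a), take $\delta=0.005$ and $\ell=\lfloor c\log m\rfloor$ in Theorem 9. If $c$ is small and $m\ge n^C$, then $\lambda\ge m^{-1/3}$, so Theorem 8(a) applies.

For (b), Theorem 4 gives $P'$ with $D(P,P')\le1/(200m\sqrt n)$. Almost all regular Gaussian distributions that are Markov to $G'$ are faithful to it (Peña, 2011). An arbitrarily small perturbation therefore makes $P'$ faithful. Regularity follows from (F3). The bound for $m$ samples follows from (F1) and subadditivity of total variation. ∎

Part (b) holds for every graph and every regular parameter value. If a feature of $G$ fails in some $\lceil C\log m\rceil$-equivalent graph, no method can establish it reliably from $m$ samples. Theorem 8(c) identifies the edges to which this applies.

In Example 1, it follows that determining the Markov blanket of $b$ takes $e^{\Omega(n)}$ samples. Yet under random weights, polynomially many samples suffice to learn a CG with the same skeleton that fits the distribution.

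## 7 DISCUSSION AND CONCLUSION

For regular distributions, $\ell$-equivalence with logarithmic $\ell$ plays the role at finite sample sizes that Markov equivalence plays in the limit. The short Markov blankets can be learned. Any CG with the right skeleton and short complexes fits the data, and such a CG can be built in polynomial time.

This answers the question of Javidian et al. (2020a) in a qualified way. Exact blankets cannot in general be recovered from polynomially many samples, even under faithfulness. Short blankets and an accurate chain graph model can be recovered, with faithfulness required only for edges and short complexes.

The results have limits. The exponent in Corollary 10 depends on $d,\kappa,\phi$, and we do not claim that it is optimal. In the discrete setting, Theorem 8 takes the margin $\lambda$ as an assumption, and we have not proved an analogue of Theorem 9 for random tables. It also remains open whether Theorem 4 has a version for constant $\ell$ with a small error per vertex.

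## Appendix A: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.**

*Gaussian setting.* The precision of $P_W$ is $\Omega_{WW}-\Omega_{WU}\Omega_{UU}^{-1}\Omega_{UW}$. Put $E=I-\Omega_{UU}/\kappa$. Then $\|E\|\le1-\kappa^{-2}$ and $\Omega_{UU}^{-1}=\kappa^{-1}\sum_{j\ge0}E^j$.

By locality, $\Omega_{aU}E^j\Omega_{Ub}\neq0$ requires a path from $a$ to $b$ through at most $j+1$ vertices of $U$. So the terms with $j<\ell$ vanish. The others sum to at most $\kappa^3(1-\kappa^{-2})^\ell$ in absolute value.

*Discrete setting.* Since $\log P(x_U,y)=\log P_W(y)+\log P(x_U\mid y)$, it suffices to bound the mixed differences of the last term in $(a,b)$. Fix $x_U$, an assignment $y$ to $W$, and new values for $a$ and $b$. Put

$$h(z,y)=\frac{P(z,y^a)}{P(z,y)},\qquad g(z)=\frac{h(z,y)}{h(x_U,y)}\in[\kappa^{-2},\kappa^2].$$

Then $P(x_U\mid y)/P(x_U\mid y^a)=\mathbb E[g(X_U)\mid y]$.

Let $B$ be the set of vertices of $U$ adjacent to $a$. Changing $x_U$ into $z$ one coordinate at a time writes $\log g(z)$ as a sum of mixed differences in pairs $(u,a)$. By locality, $g$ depends only on $z_B$. No vertex of $B$ is adjacent to $b$, so $g$ is also unchanged when $y$ is replaced by $y^b$. The mixed difference is therefore at most

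$$\kappa^4\,\mathrm{TV}\big(P(X_B\mid y),\,P(X_B\mid y^b)\big).$$

We bound this distance by the argument of Chen et al. (2024, Theorem 12). For $v\in U\cup\{b\}$, let $\rho(v)$ be the number of edges in a shortest path from $v$ to $B$ whose other vertices lie in $U$. Put $\rho(v)=\infty$ if there is no such path. By hypothesis, $\rho(b)\ge\ell+1$.

For $r\ge1$, consider two assignments to a set $S$ with $W\subseteq S\subseteq V\setminus B$ that differ at a single vertex $v\in U\cup\{b\}$ with $\rho(v)\ge r$. Let $F(r)$ be the largest total variation distance between the two resulting conditional laws of $X_B$. We claim that $F(r+2\kappa)\le F(r)/2$.

Take two such assignments with $\rho(v)\ge r+2\kappa$. Couple the conditional laws with at most $\kappa$ expected disagreements. One of the $2\kappa$ layers

$$L_j=\{u\in U\setminus S:\rho(u)=j\},\qquad r\le j<r+2\kappa,$$

has at most $1/2$ expected disagreements.

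The set $\{u\in U\setminus S:\rho(u)<j\}$ contains $B$. All vertices outside it that are adjacent to it lie in $L_j\cup(S\setminus\{v\})$. By locality, the law of $X_B$ given $X_{S\cup L_j}$ does not depend on $x_v$. Changing the disagreeing coordinates of $L_j$ one at a time costs at most $F(r)$ each. This proves the claim.

Since $F(1)\le1$, we get $F(\ell+1)\le2^{-\lfloor\ell/(2\kappa)\rfloor}$. ∎

**Proof of Lemma 2.**

*Gaussian setting.* Let $R$ consist of the rows of $\Omega$ indexed by $U$. Let $\Omega^W$ be the precision of $P_W$, padded with zeros. Then $\Omega=\Omega^W+R^\top R_{UU}^{-1}R$.

Obtain $\tilde R$ by setting the entries of nonadjacent pairs to zero, so that $\|\tilde R-R\|\le n\eta$. Put

$$\tilde\Omega=\Omega^W+\tilde R^\top\tilde R_{UU}^{-1}\tilde R.$$

This matrix has rows $\tilde R$ on $U$, so $U$ is local for it. Its marginal on $W$ is $P_W$. Since $\|R\|$ and $\|R_{UU}^{-1}\|$ are at most $\kappa$, we have $\|\tilde\Omega-\Omega\|\le Cn\eta$. Since $\Omega\succeq I/\kappa$, the distance $D$ is at most $Cn\eta$.

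*Discrete setting.* Label one state of each variable $0$, and put $f=\log P$. As in the proof of the Hammersley-Clifford theorem, write $f=\sum_S\Phi_S$, where

$$\Phi_S(x)=\sum_{Z\subseteq S}(-1)^{|S\setminus Z|}f(x_Z,0).$$

The term $\Phi_S$ vanishes when some coordinate in $S$ equals $0$. Call $S$ *admissible* if it meets $U$ and each vertex of $S\cap U$ is adjacent to all other vertices of $S$. Let $\tilde f$ be the sum of the admissible terms. The kernel $K(x_U\mid x_W)\propto e^{\tilde f(x)}$ is local.

Enumerate $U$ as $u_1,u_2,\dots$. Let $g_i$ be the sum of the $\Phi_S$ for which $u_i$ is the last vertex of $U$ in $S$. Then $P(x_U\mid x_W)\propto\exp\sum_ig_i(x)$. Each $g_i$ is a difference of two values of $f$ whose arguments differ only at $u_i$.

Setting the coordinates of all vertices other than $u_i$ and those adjacent to it to $0$ therefore changes $g_i$ by at most $n\eta$. At most $2^d$ terms survive, and they include all the admissible terms of $g_i$. A surviving inadmissible term is a signed sum of at most $2^{d-1}$ mixed differences in a nonadjacent pair that meets $U$.

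Hence $|\sum_ig_i-\tilde f|\le n(n+4^d)\eta$. After normalization, $D(P,P_WK)\le2n(n+4^d)\eta$. ∎

## Appendix B: Correctness of Algorithm 1

Call a CG an *$\ell$-extension* of $(H,\mathcal A)$ if it satisfies three conditions:

- its skeleton is $H$;
- every pair in $\mathcal A$ is one of its arrows;
- both arrows of each of its short complexes belong to $\mathcal A$.

**Lemma 12.** *Suppose every estimate in Phases 1 and 2 has error at most $\lambda/4$. Then $G$ is an $\ell$-extension of $(H,\mathcal A)$.*

**Proof.** Adjacent pairs pass every test of Phase 1, by $(\ell,\lambda)$-faithfulness. A nonadjacent pair fails for $bd(a)$ or for $bd(b)$. So $H$ is the skeleton of $G$.

If $a$ and $w$ are adjacent and the edge is not $a\to w$, then $w\in bd(a)$. By (M3), every candidate $b$ in line 2 fails for some set of size at most $d+1$ that contains $w$. So $(a,w)\notin\mathcal A$.

If $a\to w$ is an arrow of a short complex, then the other end of that complex serves as $b$. So $(a,w)\in\mathcal A$. ∎

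**Lemma 13.** *Any two $\ell$-extensions of $(H,\mathcal A)$ are $\ell$-equivalent.*

**Proof.** Let $\pi$ be a short complex of the first graph. Its arrows belong to $\mathcal A$, so they are arrows of the second graph. By (G1), some subpath $\pi'$ of $\pi$ is a short complex of the second graph.

The arrows of $\pi'$ also belong to $\mathcal A$, so they are arrows of the first graph. In the first graph, only the end edges of $\pi$ are arrows. Hence $\pi'=\pi$. The argument is symmetric in the two graphs. ∎

**Lemma 14.** *If $(H,\mathcal A)$ has an $\ell$-extension, then Phase 3 returns one.*

**Proof.** Let $G^*$ be an $\ell$-extension. In any round, let $\tau$ be a terminal component of $G^*[W]$. Its vertices have no children in $G^*[W]$, so $\tau\subseteq U$ after line 4.

Suppose line 5 removes a vertex of $\tau$, and consider the first time this happens, with path $a,v_1,\dots,v_r,b$. Since $a,b\notin U$, neither lies in $\tau$. Follow the path from $v_1$ to the first vertex outside $\tau$. The resulting subpath, starting from $a$, is a short complex of $G^*$. So $(a,v_1)\in\mathcal A$, a contradiction. Thus $U$ is never empty.

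The output is a CG, because its arrows run from later rounds to earlier rounds and its undirected edges stay within a round. If $(a,w)\in\mathcal A$, then line 4 ensures that $w$ is removed in a strictly earlier round than $a$. So $a\to w$ is an arrow of the output.

The interior of a short complex of the output lies in the set $U$ of one round, and its ends lie in $W\setminus U$. Since line 5 terminated in that round, both of its arrows belong to $\mathcal A$. ∎

**Proof of Theorem 8.** Suppose $\zeta\le1$ and $m\ge C\zeta^{-2}\log(n/\delta)$. By Bernstein's or Hoeffding's inequality, with probability at least $1-\delta$, all empirical covariances, or all empirical cell probabilities on at most $d+3$ variables, have error at most $\zeta$. Work on this event.

*(a)* Small covariance matrices are well conditioned, and cells have probability at least $\kappa^{-(d+3)}$. So for $\zeta\le c\lambda$, every estimate of $J$ has error at most $\lambda/4$. Apply Lemmas 12–14.

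*(b)* Take also $\zeta\le\zeta':=c\varepsilon n^{-3/2}$. By Theorem 4 and the choice of $\ell$, there is a $2\kappa$-regular $P'$ that is Markov to $\hat G$ with $D(P,P')\le\zeta'$. The empirical marginals on the sets $\{v\}\cup bd(v)$ of $\hat G$ are then within $C\zeta'$ of those of $P'$.

In the Gaussian setting, (M2) shows that row $v$ of the matrix $M$ of $P'$ is row $v$ of the precision of its marginal on $\{v\}\cup bd(v)$. Estimate these rows, and average the two estimates of each undirected weight. The error in $M$ has norm at most $C\zeta'$. By (1), the resulting $\hat P$ has $D(P',\hat P)\le C\zeta'$.

In the discrete setting, apply the proof of Lemma 2 with $\eta=0$. It shows that the kernel of each component $\tau$ under $P'$ is proportional to the exponential of the sum of its admissible terms $\Phi_S$. For $v\in S\cap\tau$, the term $\Phi_S$ is a signed sum of at most $2^d$ log-odds of $X_v$ given $X_{bd(v)}$. Estimate each term from one such $v$, with error at most $C\zeta'$. There are at most $2^dn$ terms in all, so $D(P',\hat P)\le Cn\zeta'$.

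In both settings $\hat P$ is Markov to $\hat G$, and (F1) gives $\mathrm{TV}(P,\hat P)\le\varepsilon$.

*(c)* Let $\mathcal A_0$ be the set of arrows of the short complexes of $\hat G$. It can be found by breadth-first search, as in line 5. By Lemma 13, the $\ell$-extensions of $(H,\mathcal A_0)$ are exactly the CGs that are $\ell$-equivalent to $\hat G$. Run Phase 3 on $(H,\mathcal A_0)$ with one extra rule.

- To require $u\to v$, exclude $u$ from $U$ in line 4 whenever $v\in W$.
- To require $u-v$, add to the loop in line 5 the rule that if exactly one of $u,v$ lies in $U$, it is removed.

A successful run returns an $\ell$-extension with the required edge. Conversely, suppose some $\ell$-extension $G^*$ has that edge. The extra rule never removes a vertex of a terminal component of $G^*[W]$, so the run succeeds by the proof of Lemma 14. ∎
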